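# Separable Estimation Is Optimal under Every Nuisance Model in Tensor Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tensor Gaussian graphical model, the precision matrix of one mode must be estimated while the covariance of the other modes is unknown. A separable estimator chooses one weight matrix for the other modes and then solves one graphical lasso problem. It is known to match cyclic algorithms when every mode is well conditioned, but in that case the identity weight already attains the optimal rate. We remove all assumptions on the other modes. For an arbitrary class of nuisance covariances, we characterize the minimax rate by one number, the largest effective rank of a weight matrix that can be learned from data. A separable estimator attains this rate, up to a constant factor in the sample size and an additive root-logarithmic term. Hence no cyclic algorithm, or any other procedure, can do essentially better. The key step converts an arbitrary test into a weight matrix. For every class defined by eigenvalue conditions, we obtain the rate explicitly and attain it with a weight in closed form. Optimal weights must sometimes be indefinite.

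**Keywords:** Effective Sample Size; Graphical Models; Kronecker Covariance; Minimax Rate; Nuisance Parameter.

## 1 Introduction

Tensor-valued observations are common in neuroimaging, genomics and environmental studies, and often only one mode is of scientific interest. In an electroencephalography study, for example, the goal is the conditional independence graph of the channels, while dependence over time is a nuisance. The Kronecker covariance model makes this goal precise by assigning a precision matrix to each mode.

Most estimators of these matrices cycle through the modes, updating each by a penalized likelihood step (Leng & Tang 2012, Tsiligkaridis et al. 2013, He et al. 2014, Lyu et al. 2020). Min, Mai & Zhang (2022) asked whether the cycling can be dropped without statistical loss. Extending Zhou (2014), they weighted the other modes once, using a pilot matrix, and ran a single graphical lasso. When all modes have bounded eigenvalues, this separable estimator attains the rate of an oracle who knows the other modes.

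That assumption excludes the cases in which cycling could improve the rate. For a tensor of fixed order with bounded eigenvalues, even the identity pilot gives the oracle rate. Under long memory, latent factors or smooth spatial dependence, the oracle rate may be unattainable, and the nuisance covariance may not be consistently estimable. A procedure that fits all modes jointly might then be expected to extract information that no pilot can.

We show that this does not happen, whatever the nuisance model. Suppose the target mode has dimension $p$ and its precision matrix has $s$ nonzero off-diagonal entries. To every set of nuisance covariances we attach an effective sample size $N$, defined only through the quality of pilots. No estimator has squared Frobenius error of smaller order than $\min(p,\,s\log p/N)$. A separable estimator attains this order with a comparable number of observations. The nuisance set needs no convexity, sparsity, smoothness or eigenvalue bound.

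Section 2 describes the model. Section 3 presents the method, the main theorems and their relation to earlier work. Section 4 evaluates the rate under arbitrary eigenvalue conditions. The proofs are in the Supplementary Materials.

## 2 Background and Problem Set-up

### 2.1 Notation

We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{\max}$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $\|A\|_{1,\mathrm{off}}=\sum_{a\ne b}|A_{ab}|$. The singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\tau_k(A)=\{\sum_{j>k}\sigma_j^2(A)\}^{1/2}$. The Moore–Penrose inverse is $A^+$, and $\operatorname{sym}(A)=(A+A^\top)/2$. Total variation distance and Kullback–Leibler divergence are TV and KL.

Positive constants $c,C$ may change between lines. They depend at most on the condition number bound $\kappa$ and the error probability $\alpha$ introduced below. In particular, they never depend on the nuisance model.

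### 2.2 Tensor Gaussian Graphical Model

Consider independent mean-zero tensor normal observations of size $p_1\times\cdots\times p_M$. Fix a mode $m$, and put $p=p_m$ and $q=\prod_{j\ne m}p_j$. The mode-$m$ matricizations are

$$X_i=\Sigma^{1/2}Z_i\Psi^{1/2}\in\mathbb R^{p\times q},\qquad i=1,2,\ldots,\tag{1}$$

where the $Z_i$ have independent standard normal entries. The target is $\Omega=\Sigma^{-1}$, and the nuisance $\Psi$ is the Kronecker product of the other covariances.

A *nuisance model* is any nonempty set $\mathcal F$ of positive definite $q\times q$ matrices. Examples are all Kronecker products, or products whose factors are Toeplitz, Matérn or sparse in the inverse. The members of $\mathcal F$ need not be Kronecker products.

The target lies in the set $\mathcal G$ of positive definite matrices with condition number at most $\kappa$, at most $s$ nonzero off-diagonal entries, and $\operatorname{tr}\Omega=p$. The last constraint fixes the scale.

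## 3 Proposed Method

### 3.1 The Separable Estimation Approach

A *pilot* is a symmetric $q\times q$ matrix $W$ computed from observations other than $X_1,\ldots,X_n$. It may be indefinite. Let $\widetilde S=\sum_{i=1}^nX_iWX_i^\top$ and $S=p\widetilde S/\operatorname{tr}\widetilde S$, with $S=I$ if the trace vanishes. The separable estimator is

$$\check\Omega=\underset{\kappa^{-1}I\preceq\Theta\preceq\kappa I}{\arg\min}\left\{\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda\|\Theta\|_{1,\mathrm{off}}\right\},\qquad \widehat\Omega=\frac{p\,\check\Omega}{\operatorname{tr}\check\Omega}.\tag{2}$$

We measure a pilot by its *effective rank*

$$\rho(W,\Psi)=\frac{(\operatorname{tr}T)^2}{\|T\|_F^2},\qquad T=T(W)=\Psi^{1/2}W\Psi^{1/2},$$

with $\rho(0,\Psi)=0$. The maximum value $q$ is attained at $W=\Psi^{-1}$. Diagonalizing $T$ gives the following elementary fact, whose first part is in Lemma 1 of Min et al. (2022).

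**Lemma 1.** *For fixed $W$ with $\operatorname{tr}T\ne0$, the matrix $\widetilde S/(n\operatorname{tr}T)$ has mean $\Sigma$. Its $(a,b)$ entry has variance $(\Sigma_{aa}\Sigma_{bb}+\Sigma_{ab}^2)/\{n\rho(W,\Psi)\}$.*

**Definition.** Let $\eta=1/100$, and let $Y$ have $D$ independent $N(0,\Psi)$ rows. Define $r_D(\mathcal F)$ as the supremum of the numbers $r$ for which some possibly randomized rule $w$ satisfies

$$\inf_{\Psi\in\mathcal F}P_\Psi\{\rho(w(Y),\Psi)\ge r\}\ge\eta.$$

The *effective sample size* is $N=n\,r_{5np}(\mathcal F)$.

We have $1\le r_D(\mathcal F)\le q$, because a rank-one pilot has effective rank one. The definition involves neither $\Omega$ nor its estimation.

The rows in (1) are not independent, so such a rule cannot be applied directly. We use two closed-form constructions. A *block* is a vertical stack of fresh observations, and $k$ is a multiple of $p$.

- **Inverse Gram pilot.** Take a block with $16k$ rows, and let $A_0$ be its first $\min(q,k)$ columns. The pilot is $(A_0^\top A_0)^{-1}$, padded with zeros.
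- **Correction of order $k$.** Given $W$, take blocks $A$ and $B$ with $4k$ and $16k$ rows, and set
$$W'=\operatorname{sym}\{W-WA^\top(BWA^\top)^+BW\}.\tag{3}$$

**Algorithm 1** (Separable estimation under a nuisance model $\mathcal F$)

1. **Input.** Set $r=r_{5np}(\mathcal F)/2$, and let $w$ be a rule attaining $r$ in the Definition. Set $k=p\lceil C_1\{n+\sqrt{\log(pq)}\}\rceil$. The constants $C_1$ and $C_*$ are sufficiently large.
2. **Initialization.** If $r\le C_*k$, use the inverse Gram pilot. Otherwise proceed as follows.
   - (a) Take a minimal $c(npq)^{-1/2}$-net, in operator norm, of $\{\Sigma':\kappa^{-1}I\preceq\Sigma'\preceq\kappa I\}$. Take a constant number of batches of $5n$ observations. For every batch and every $\Sigma'$ in the net, apply $w$ to the stacked matrices $\Sigma'^{-1/2}X_i$.
   - (b) Take two blocks $A,B$ with $8k$ rows each. Select the candidate that minimizes $\|AWB^\top\|_F/\sigma_{4k}(AWA^\top)$. A zero denominator gives the value $\infty$.
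   - (c) Apply the correction of order $2k$ to the selected candidate.
3. **Sparse Estimation.** Compute (2) from $n$ fresh observations.

### 3.2 Theoretical Properties

We use two conditions. Neither restricts $\mathcal F$.

**Condition (C1).** *Target mode. We have $\Omega\in\mathcal G$, where $\kappa\ge2$, $p\le s\le p^{3/2}$, and $p$ exceeds a sufficiently large constant.*

**Condition (C2).** *Tuning. We take $\lambda=C_2\sqrt{\log p/N}$ for a sufficiently large constant $C_2$.*

Write $\varepsilon^2(N)=\min\{p,\ s\log p/N\}$.

**Theorem 1.** *Suppose that Condition (C1) holds. For all $n,q\ge1$, every nuisance model $\mathcal F$, and every estimator $\widetilde\Omega$ based on $n$ observations,*

$$\sup_{\Omega\in\mathcal G,\ \Psi\in\mathcal F}P\left\{\|\widetilde\Omega-\Omega\|_F^2\ge c\,\varepsilon^2(N)\right\}\ge\frac12 .$$

**Theorem 2.** *Suppose that Conditions (C1) and (C2) hold, and let $\alpha\in(0,1)$. For all $n,q\ge1$ and every nuisance model $\mathcal F$, Algorithm 1 uses at most $C\{n+\sqrt{\log(pq)}\}$ observations and satisfies*

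$$\sup_{\Omega\in\mathcal G,\ \Psi\in\mathcal F}P\left\{\|\widehat\Omega-\Omega\|_F^2> C\,\varepsilon^2(N)\right\}\le\alpha .$$

Since $\mathcal F$ is arbitrary, it can be the set on which a competing method works.

**Corollary 1.** *Under Condition (C1), take any estimator $\widetilde\Omega$ based on $n$ observations and any $\varepsilon>0$. Let $\mathcal F$ be the set of all $\Psi$ such that $P(\|\widetilde\Omega-\Omega\|_F\le\varepsilon)\ge2/3$ for every $\Omega\in\mathcal G$. There is a separable estimator based on $C\{n+\sqrt{\log(pq)}\}$ observations whose error is at most $C\varepsilon$, with probability at least $1-\alpha$, for all $\Omega\in\mathcal G$ and $\Psi\in\mathcal F$.*

Indeed, if this set is nonempty, Theorem 1 gives $c\,\varepsilon^2(N)\le\varepsilon^2$, and Theorem 2 applies.

The main difficulty is Theorem 1, which must deduce that all estimators fail from the fact that all pilots fail. The next lemma provides the link.

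Let $Y^{(1)},\ldots,Y^{(5)}$ be independent $D\times q$ matrices with independent $N(0,\Psi)$ rows. Put $Y(u)=\sum_lu_lY^{(l)}$, and let $\mathbb E_u$ average over the unit sphere of $\mathbb R^5$. Write $\nabla_a$ for the gradient with respect to row $a$.

**Lemma 2.** *Let $\phi:\mathbb R^{D\times q}\to[0,1]$ be smooth with compact support, and let $H$ be a symmetric $D\times D$ matrix. With $\phi_t(y)=\phi(e^{tH}y)$, define*

$$W=\int_0^1\mathbb E_u\sum_{a,b}H_{ab}\,(\nabla_a\nabla_b^\top\phi_t)(Y(u))\,dt .$$

*Then, for every $\Psi$,*

$$\mathbb E_u\{\phi(e^HY(u))-\phi(Y(u))\}=\operatorname{tr}T(W)+\xi,\qquad \mathbb E\|T(W)\|_F^2\le\|H\|_F^2,\qquad \mathbb E\xi^2\le\|H\|^2.$$

The formula for $W$ does not involve $\Psi$. Thus any test that detects a small perturbation $e^H$ of the rows yields, with constant probability, a pilot whose effective rank is at least of order $\|H\|_F^{-2}$.

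These results have three limitations. They compare sample sizes up to a constant factor and the term $\sqrt{\log(pq)}$. They require the target mode to be well conditioned. Finally, for a general $\mathcal F$, we do not claim that the initialization runs in polynomial time. Section 4 removes both the search and the additive term for eigenvalue classes.

### 3.3 Connection with existing approaches

Lyu et al. (2020) and Min et al. (2022) obtain the oracle rate, corresponding to $N\asymp nq$, with bounded eigenvalues in every mode. The recent analysis of the penalized likelihood by Sun & Khare (2025) also assumes bounded eigenvalues.

Franks et al. (2026) remove this assumption for the unpenalized maximum likelihood estimator, and He & Cheng (2026) reach its optimal sample threshold for fixed order. For matrix data with unrestricted $\Psi$, Franks et al. also show that the effective number of columns is $\min(q,np)$ up to logarithms. This is the closest earlier result. These two papers allow an ill-conditioned target, but they treat unrestricted factors and do not use sparsity. To our knowledge, no earlier result characterizes the rate for a general nuisance model.

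In spirit, Corollary 1 resembles the near-minimaxity of affine estimators (Donoho 1994), which requires a convex parameter set. Balakrishnan et al. (2023) prove that first-order estimators are optimal when the structure of the nuisance is not used. Here the competitor may exploit any structure.

Several ingredients are borrowed. Lemma 2 builds on Gaussian interpolation and Mehler's formula. Bounding mutual information through a logarithmic Sobolev inequality follows Aras et al. (2019), who extend an inequality of Efroimovich. The matrix subtracted in (3) is a two-sided sketch from randomized linear algebra (Halko et al. 2011, Tropp et al. 2017). Deflation is used to reduce the variance of Gaussian quadratic forms in Meyer et al. (2021). The tail rank $R_k$ below appears in Bartlett et al. (2020).

## 4 Application to Eigenvalue Conditions

Let $\psi_1\ge\cdots\ge\psi_q$ be the eigenvalues of $\Psi$. Define

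$$R_k(\Psi)=\frac{(\sum_{j>k}\psi_j)^2}{\sum_{j>k}\psi_j^2},\qquad \bar r_k=\min\Big\{q,\ k+\inf_{\Psi\in\mathcal F}R_k(\Psi)\Big\},\qquad \bar N=n\,\bar r_{5np},$$

where $R_k=0$ for $k\ge q$.

**Theorem 3.** *Suppose that Condition (C1) holds and that membership in $\mathcal F$ depends only on eigenvalues.*

*(a) Theorem 1 holds with $\bar N$ in place of $N$.*

*(b) Let $k=5np$. Use the inverse Gram pilot if $\bar r_k\le C_*k$. Otherwise use (3) with $W=I$, that is,*
$$W'=\operatorname{sym}\{I-A^\top(BA^\top)^+B\}.$$
*With $\lambda=C_2\sqrt{\log p/\bar N}$, the estimator (2) uses at most $101n$ observations. It satisfies $\|\widehat\Omega-\Omega\|_F^2\le C\varepsilon^2(\bar N)$ with probability at least $1-\alpha$, uniformly over $\mathcal G\times\mathcal F$.*

We illustrate the formula with three models.

- **Model 1: bounded or unrestricted eigenvalues.** These give $\bar N\asymp nq$ and $\bar N\asymp n\min(q,np)$, respectively.
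- **Model 2: latent factors.** Let $\Psi$ be a well-conditioned matrix plus an arbitrary positive semidefinite matrix of rank at most $h$. Then $\bar N\asymp nq$ for $h\le5np$, however strong the factors are. For $h>5np$ it drops to order $n\min(q,np)$.
- **Model 3: polynomial decay.** Let $\psi_j\asymp j^{-\beta}$ with fixed $1/2<\beta<1$, and let $q\ge10np$. Then $\bar N\asymp n(np)^{2\beta-1}q^{2-2\beta}$. The identity pilot has effective rank of order only $q^{2-2\beta}$.

The likelihood-based methods cited above all use positive semidefinite weights. This restriction can be arbitrarily costly.

**Proposition 1.** *Let $\mathcal F=\{I+vv^\top:v\in\mathbb R^q\}$. For every rule that maps $D$ independent rows to a positive semidefinite $W$, some $\Psi\in\mathcal F$ has $P_\Psi\{\rho(W,\Psi)\le CD^2\}>0.99$.*

In this model the pilot of Theorem 3 has effective rank of order $q$, for arbitrarily large $q$.

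# Supplementary Materials

## A Theoretical Analysis

We use the following known results. Here $G$ is an $\ell\times j$ standard Gaussian matrix.

**(F1)** For symmetric $A$ and a standard Gaussian vector $g$, we have $|g^\top Ag-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$ (Rudelson & Vershynin 2013).

**(F2)** For $\ell\ge j$, the singular values of $G$ lie within $\sqrt j+t$ of $\sqrt\ell$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek 2001). Also, $\mathbb E\|GA\|\le\sqrt\ell\|A\|+\|A\|_F$ (Halko et al. 2011, Proposition 10.1).

**(F3)** Let $T$ be $q\times q$ with $q\ge4k$, and let $G$ be $4k\times q$. If $\Pi$ projects onto the range of $TG^\top$, then $\mathbb E\|(I-\Pi)T\|_F\le C\tau_{2k}(T)$ and $\mathbb E\|(I-\Pi)T\|\le C\{\sigma_{2k+1}(T)+\tau_{2k}(T)/\sqrt k\}$ (Halko et al. 2011, Theorems 10.5 and 10.6).

**(F4)** A nonzero polynomial $f$ of degree at most two in a nondegenerate Gaussian vector satisfies $P(|f|\le\epsilon\,\mathbb E|f|)\le C\sqrt\epsilon$ (Carbery & Wright 2001).

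**(F5)** Give $SO(D)$, $D\ge3$, its Haar measure and Frobenius metric. Every $C^1$ function satisfies $\operatorname{Ent}(F^2)\le(C/D)\,\mathbb E|\nabla F|^2$, where $\operatorname{Ent}(F^2)=\mathbb E\{F^2\log(F^2/\mathbb EF^2)\}$ (Meckes 2019, Theorem 5.16).

**(F6)** The edges of any $d$-regular bipartite graph can be given signs so that the signed adjacency matrix has norm at most $2\sqrt d$ (Marcus et al. 2015).

### A.1 Proof of Lemma 2

Write $Y^{(l)}=Z^{(l)}\Psi^{1/2}$ and $Z(u)=\sum_lu_lZ^{(l)}$. For a square-integrable function $F$ of a standard Gaussian matrix, let $F^{[j]}$ be its Hermite component of degree $j$, and put $\mathcal AF=\mathbb E_uF(Z(u))$.

The matrices $Z(u)$ and $Z(u')$ are standard Gaussian with correlation $u^\top u'$. For independent uniform $u,u'$, this correlation has density $\frac34(1-x^2)$ on $[-1,1]$. Its $j$th moment is zero for odd $j$ and $3/\{(j+1)(j+3)\}$ for even $j$. Mehler's formula therefore gives

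$$\mathbb E(\mathcal AF)^2\le\sum_{j\ge0}\frac{3}{(j+1)(j+3)}\,\mathbb E(F^{[j]})^2.\tag{A.1}$$

Let $F_t(z)=\phi_t(z\Psi^{1/2})$, so that $\operatorname{Var}F_t\le1/4$. By the chain rule,

$$T(W)=\int_0^1\sum_{a,b}H_{ab}\,\mathcal A(\nabla_a\nabla_b^\top F_t)\,dt.$$

The degree-$j$ component of the full Hessian $\nabla^2F_t$ has mean squared Frobenius norm $(j+1)(j+2)\,\mathbb E(F_t^{[j+2]})^2$. Applying (A.1) to each entry gives

$$\mathbb E\|\mathcal A\nabla^2F_t\|_F^2\le3\operatorname{Var}F_t\le1.$$

Cauchy–Schwarz in $(a,b)$ and Jensen's inequality in $t$ give $\mathbb E\|T(W)\|_F^2\le\|H\|_F^2$.

Next, $\partial_tF_t(z)=\sum_{a,b}H_{ab}z_b^\top\nabla_aF_t(z)$. Integrating in $t$ and averaging in $u$ gives the stated identity, with

$$\xi=\int_0^1\mathcal A\mathcal LF_t\,dt,\qquad \mathcal LF=\sum_{a,b}H_{ab}\{z_b^\top\nabla_aF-\operatorname{tr}(\nabla_a\nabla_b^\top F)\}.$$

Rotate the rows so that $H=\operatorname{diag}(h_a)$. A product of Hermite polynomials with total degree $j_a$ in row $a$ is then an eigenfunction of $\mathcal L$, with eigenvalue $\sum_ah_aj_a$. Hence $\mathcal L$ preserves degree $j$ and has norm at most $j\|H\|$ there. By (A.1),

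$$\mathbb E(\mathcal A\mathcal LF_t)^2\le3\|H\|^2\operatorname{Var}F_t\le\|H\|^2.$$

Jensen's inequality in $t$ completes the proof. ∎

### A.2 Proof of Theorem 1

Put $D=np$ and $r=2r_{5D}(\mathcal F)$, so that $r\ge2$ and $nr=2N$.

**Step 1: a prior under which every pilot fails.** Since $\rho$ is scale invariant, we may restrict rules to the compact action set $\{W:\|W\|_F=1\}$. The model is dominated by Lebesgue measure. Hence the randomized rules based on $5D$ rows form a convex set that is compact in the weak topology of decision theory (Le Cam 1955).

For each $\Psi$, the set $\{W:\rho(W,\Psi)\ge r\}$ is closed in the action set. Its probability is therefore affine and upper semicontinuous in the rule. By the choice of $r$, every rule has success probability below $\eta$ at some $\Psi$. The minimax theorem (Fan 1953) gives a finitely supported prior $\pi$ on $\mathcal F$ such that

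$$P_\pi\{\rho(W,\Psi)\ge r\}\le\eta\quad\text{for every rule based on }5D\text{ rows}.$$

Let $P$ be the law of a $D\times q$ matrix $Y$ whose rows are independent $N(0,\Psi)$ given $\Psi\sim\pi$. For invertible $g$, let $P_g$ be the law of $gY$. Note that $P_O=P$ for orthogonal $O$.

Apply Lemma 2. The left side of its identity is bounded by one in absolute value. On the event $\{\rho(W,\Psi)<r\}$ it is also bounded by $\sqrt r\|T(W)\|_F+|\xi|$. Given $\Psi$, each $Y(u)$ has the law of $Y$. Taking expectations and then the supremum over $\phi$ gives

$$\mathrm{TV}(P_{e^H},P)\le\eta+2\sqrt r\,\|H\|_F\quad\text{for every symmetric }H.\tag{A.2}$$

**Step 2: a nearby law with small Fisher information.** Let $f$ be the square root of the density of $P$. Define the unitary operators $U_gf(y)=|\det g|^{-q/2}f(g^{-1}y)$ on $L^2(\mathbb R^{D\times q})$. Let $G$ be $D\times D$ with independent $N(0,\theta^2)$ entries, where $\theta=\eta/(4D\sqrt r)$, and put

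$$\tilde f=\mathbb E\,U_{I+G}f.$$

Write the polar decomposition as $I+G=e^HO$. If $\|G\|_F\le1/2$, Mirsky's inequality for singular values gives $\|H\|_F\le2\|G\|_F$. Then (A.2) yields $\mathrm{TV}(P_{I+G},P)\le\eta+4\sqrt r\|G\|_F$. This bound is trivial when $\|G\|_F>1/2$.

Hellinger affinity is at least $1-\mathrm{TV}$, and $\mathbb E\|G\|_F\le\theta D$. It follows that $\langle\tilde f,f\rangle\ge0.98$ and $0.98\le\|\tilde f\|_2\le1$. Let $\bar P$ have density $\tilde f^2/\|\tilde f\|_2^2$, and let $\bar P_g$ be its image under $g$. Then

$$\mathrm{TV}(\bar P,P)\le\sqrt{1-0.98^2}<0.2.\tag{A.3}$$

Since $OGO^\top$ has the law of $G$, we also have $U_O\tilde f=\tilde f$ for orthogonal $O$.

Let $\mu_h$ be the Gaussian density of $h(I+G)$, so that $U_h\tilde f(y)=\int U_gf(y)\mu_h(g)\,dg$. Locally in $h$, the density $\mu_h$ and its first two derivatives in $h$ are dominated by an integrable function of $g$. Thus $h\mapsto U_h\tilde f$ is $C^1$, both in $L^2$ and for almost every $y$. Denote its derivative at $I$ in direction $A$ by $\partial_A\tilde f$. This derivative is linear in $A$ and vanishes for skew-symmetric $A$.

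For $a<b$, let $S_{ab}=(e_ae_b^\top+e_be_a^\top)/\sqrt2$. Differentiating $\mu_h$ gives

$$\partial_{S_{ab}}\tilde f=\mathbb E(\zeta_{ab}\,U_{I+G}f),\qquad \zeta_{ab}=\theta^{-2}\operatorname{tr}\{S_{ab}(G+GG^\top)\}.$$

The $\zeta_{ab}$ are centered and uncorrelated, with variance $\theta^{-2}+2D$. Apply Bessel's inequality at each $y$ and integrate to get

$$\sum_{a<b}\|\partial_{S_{ab}}\tilde f\|_2^2\le\theta^{-2}+2D\le CD^2r.$$

The summands are equal by invariance under row permutations. Hence

$$\|\partial_{S_{ab}}\tilde f\|_2^2\le Cr.\tag{A.4}$$

**Step 3: a divergence bound.** Let $\Lambda=\operatorname{diag}(h_a)$ with $\|\Lambda\|\le1$. Let $Q_\Lambda$ be the average of $\bar P_{Oe^\Lambda}$ over Haar distributed $O\in SO(D)$. Put $F(O,y)=U_{Oe^\Lambda}\tilde f(y)/\|\tilde f\|_2$.

The matrices $B_{ab}=(e_ae_b^\top-e_be_a^\top)/\sqrt2$ form an orthonormal basis of the Lie algebra, and

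$$e^{-\Lambda}B_{ab}e^\Lambda=\cosh(h_b-h_a)B_{ab}+\sinh(h_b-h_a)S_{ab}.$$

The derivative of $F$ along $Oe^{tB_{ab}}$ is therefore $\sinh(h_b-h_a)\,U_{Oe^\Lambda}\partial_{S_{ab}}\tilde f/\|\tilde f\|_2$. By (A.4),

$$\int|\nabla_OF|^2dy\le Cr\sum_{a<b}\sinh^2(h_a-h_b)\le CrD\|\Lambda\|_F^2.$$

The law $Q_\Lambda$ is rotation invariant, so $\mathrm{KL}(\bar P_{Oe^\Lambda}\|Q_\Lambda)$ does not depend on $O$. Its average over $O$ equals $\int\operatorname{Ent}\{F^2(\cdot,y)\}\,dy$, which (F5) bounds. If $H=O\Lambda O^\top$ with $O\in SO(D)$, then $\bar P_{e^H}=\bar P_{Oe^\Lambda}$. We conclude that

$$\mathrm{KL}(\bar P_{e^H}\|Q_\Lambda)\le Cr\|\Lambda\|_F^2\quad\text{for every symmetric }H\text{ with the spectrum of }\Lambda.\tag{A.5}$$

**Step 4: sparse matrices with almost equal spectra.** Set $d=\lfloor s/p\rfloor$ if this is at least 120, and $d=1$ otherwise. Put $t=\lfloor p/(2d)\rfloor\ge\sqrt p/4$ and $\nu=d^2t$. Then $\nu\ge dp/4$ and $s/480\le\nu\le s/2$.

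Consider $d\times d$ arrays of $t\times t$ permutation matrices. Each defines a $d$-regular bipartite graph with $\nu$ edges on $2dt\le p$ vertices. There are at least $(t/e)^\nu$ such graphs. At most $2^\nu t^{\nu/2}$ of them share half or more of their edges with a given one. For large $p$, greedy selection gives at least $p^{\nu/5}$ graphs, any two of which share fewer than $\nu/2$ edges.

Sign each graph using (F6), and pad its adjacency matrix with zeros to size $p\times p$. If $d=1$, all these matrices have the same spectrum. If $d\ge120$, group them by placing their ordered eigenvalues in intervals of length $p^{-2}$. There are at most $p^{3p}\le p^{\nu/10}$ groups.

In both cases we obtain $\Delta_1,\ldots,\Delta_L$ whose ordered eigenvalues agree within $p^{-2}$, and

$$\log L\ge\tfrac1{10}\nu\log p,\qquad\|\Delta_l\|\le2\sqrt d,\qquad\|\Delta_l\|_F^2=2\nu,\qquad\|\Delta_l-\Delta_{l'}\|_F^2>2\nu\quad(l\neq l').$$

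Let $\delta^2=c_1\min\{\log p/(nr),1/d\}$ with $c_1\le1/36$, and put $\Omega_l=I+\delta\Delta_l$. Then $\delta\|\Delta_l\|\le1/3$, so $\Omega_l\in\mathcal G$.

**Step 5: Fano's inequality.** Under $\Omega_l$ and $\Psi\sim\pi$, the stacked observations have law $P_{e^{H_l}}$, where $H_l=-\frac12I_n\otimes\log\Omega_l$. Let $H_l'$ have the eigenvectors of $H_l$ and the ordered eigenvalues of $H_1$. The two matrices commute, and $\|H_l-H_l'\|_F\le\sqrt{np}\,\delta p^{-2}$. For large $p$, (A.2) and (A.3) give

$$\mathrm{TV}(P_{e^{H_l}},\bar P_{e^{H_l'}})\le2\eta+0.2=0.22.$$

By (A.5), all the laws $\bar P_{e^{H'_l}}$ have divergence at most $Crn\nu\delta^2\le Cc_1\nu\log p$ from one common law. Under these laws, Fano's inequality bounds the average probability of identifying $l$ by

$$\frac{Cc_1\nu\log p+\log2}{\log L}\le\frac14$$

for small $c_1$ and large $p$. Under the actual laws, this probability is at most $0.47$.

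An estimate with squared error below $\delta^2\nu/2$ identifies $l$. Since $\delta^2\nu\ge c\,\varepsilon^2(N)$, the theorem follows. ∎

### A.3 Proof of Theorem 2

A block has the form $\Gamma^{1/2}G\Psi^{1/2}$, where $G$ is standard Gaussian and $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$. Throughout, $k\ge p$ is large. Call a pilot *$r$-good* if

$$\operatorname{tr}T\ne0,\qquad\|T\|_F\le\frac{C|\operatorname{tr}T|}{\sqrt r},\qquad\|T\|\le\frac{C|\operatorname{tr}T|}{\sqrt{r\min(r,p)}}.$$

We first prove three auxiliary results.

**Proposition A.1.** *Let $W$ be fixed and $r$-good, and let $\lambda=C_2\sqrt{\log p/(nr)}$ with $C_2$ sufficiently large. Then (2) satisfies $\|\widehat\Omega-\Omega\|_F^2\le C\varepsilon^2(nr)$ with probability at least $1-\alpha$.*

*Proof.* The squared error never exceeds $Cp$. We may thus assume $nr\ge C'\log p$ for a large constant $C'$, so that $n\min(r,p)\ge\log p$. By (F1) and a union bound, with probability at least $1-\alpha$,

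$$\Big\|\frac{\widetilde S}{n\operatorname{tr}T}-\Sigma\Big\|_{\max}\le C\sqrt{\frac{\log p}{nr}}+\frac{C\log p}{n\sqrt{r\min(r,p)}}\le C\sqrt{\frac{\log p}{nr}}.$$

Consequently $\|S-\Sigma_0\|_{\max}\le\lambda$, where $\Sigma_0=p\Sigma/\operatorname{tr}\Sigma$.

The matrix $\Omega_0=\Sigma_0^{-1}$ is feasible in (2), and $-\log\det$ is $\kappa^{-2}$-strongly convex on the feasible set. As in Rothman et al. (2008), the error $\Delta=\check\Omega-\Omega_0$ satisfies

$$\frac{\|\Delta\|_F^2}{2\kappa^2}\le\operatorname{tr}\{(\Sigma_0-S)\Delta\}+\lambda(\|\Omega_0\|_{1,\mathrm{off}}-\|\check\Omega\|_{1,\mathrm{off}})\le2\lambda\sqrt{p+s}\,\|\Delta\|_F.$$

Finally, $\Theta\mapsto p\Theta/\operatorname{tr}\Theta$ is $C$-Lipschitz in Frobenius norm on the feasible set, and it maps $\Omega_0$ to $\Omega$. ∎

**Proposition A.2.** *Each of the following holds with probability at least $1-\alpha$.*

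*(a) The inverse Gram pilot is $r$-good whenever $r\le C\min(q,k)$.*

*(b) Let $W$ be fixed with $T(W)=T_0+E$, where $\operatorname{rank}T_0\le k$ and $0<\|E\|_F\le|\operatorname{tr}E|/\sqrt r$. If $r\ge C_0k$ for a sufficiently large constant $C_0$, then the corrected pilot (3) is $r$-good.*

*Proof.* (a) The nonzero eigenvalues of $T$ are distributed as those of $(G^\top\Gamma G)^{-1}$, where $G$ is $16k\times\min(q,k)$. By (F2), they are within a constant factor of each other.

(b) The assumptions imply $q\ge r\ge4k$. Write $T=T(W)$, $A=\Gamma_1^{1/2}G_1\Psi^{1/2}$ and $B=\Gamma_2^{1/2}G_2\Psi^{1/2}$. Let the columns of $V$ be an orthonormal basis for the range of $TG_1^\top$. Put

$$T_\perp=(I-VV^\top)T,\qquad K=(\Gamma_2^{1/2}G_2V)^+\Gamma_2^{1/2}.$$

The matrix $BWA^\top$ is the product of $\Gamma_2^{1/2}G_2V$ and $V^\top TG_1^\top\Gamma_1^{1/2}$. Almost surely the first factor has full column rank and the second has full row rank. Its pseudoinverse therefore factors, and $KG_2V=I$. This gives

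$$T(W')=\operatorname{sym}(T-\widehat T),\qquad\widehat T=VKG_2T,\qquad T-\widehat T=T_\perp-VKG_2T_\perp.$$

We have $\tau_{2k}(T)\le\tau_k(T)\le\|E\|_F$ and $\sigma_{2k+1}(T)\le\tau_k(T)/\sqrt k$. By (F2), (F3) and Markov's inequality, with probability at least $1-\alpha$,

$$\|K\|\le\frac C{\sqrt k},\qquad\|T_\perp\|_F+\sqrt k\|T_\perp\|\le C\|E\|_F,\qquad\|G_2T_\perp\|_F+\sqrt k\|G_2T_\perp\|\le C\sqrt k\|E\|_F.$$

Hence $\|T-\widehat T\|_F+\sqrt k\|T-\widehat T\|\le C\|E\|_F$.

The matrix $T-\widehat T-E=T_0-\widehat T$ has rank at most $5k$ and Frobenius norm at most $C\|E\|_F$. Thus, for large $C_0$,

$$|\operatorname{tr}T(W')-\operatorname{tr}E|\le C\sqrt k\|E\|_F\le|\operatorname{tr}E|/2.$$

Since $k\ge p$, the pilot $W'$ is $r$-good. ∎

The next result shows that selecting from a very long list can do harm only in a low-rank part.

**Proposition A.3.** *Consider a fixed list of at most $\exp(c_0k^2)$ pilots, one of which has $\rho(W,\Psi)\ge r\ge C_0k$. Here $c_0$ is sufficiently small and $C_0$ is sufficiently large. With probability at least $1-\alpha$, the pilot selected in Step 2(b) satisfies*

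$$T(W)=T_0+E,\qquad\operatorname{rank}T_0\le2k,\qquad0<\|E\|_F\le C|\operatorname{tr}E|/\sqrt r.$$

*Proof.* For symmetric $E$ and a $j\times q$ standard Gaussian $G$, with probability at least $1-2e^{-j^2}$,

$$\|GEG^\top-(\operatorname{tr}E)I\|_*\le C(j^{3/2}\|E\|_F+j^2\|E\|).\tag{A.6}$$

To see this, take a $1/2$-net of size at most $5^{j^2}$ in the operator norm unit ball of symmetric $j\times j$ matrices. For each member $V$, apply (F1) to $V\otimes E$ with $x=3j^2$, and use duality of the two norms.

Let $G_1,G_2$ be the Gaussian factors of the two blocks, and put

$$\operatorname{sig}(W)=\sigma_{4k}(AWA^\top),\qquad\operatorname{noi}(W)=\|AWB^\top\|_F/k.$$

Up to factors of $\kappa$, these equal $\sigma_{4k}(G_1TG_1^\top)$ and $\|G_1TG_2^\top\|_F/k$.

Fix a candidate. Let $T_0$ be the spectral part of $T$ for its $2k$ eigenvalues of largest modulus. Put $E=T-T_0$ and $\tau=\tau_k(T)$, so that $\|E\|_F\le\tau$ and $\|E\|\le\tau/\sqrt k$. We claim that, with probability at least $1-Ce^{-ck^2}$,

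$$\operatorname{sig}(W)\le C(|\operatorname{tr}E|+\sqrt k\,\tau),\qquad\operatorname{noi}(W)\ge c\tau.\tag{A.7}$$

Since $G_1T_0G_1^\top$ has rank at most $2k$, we have $\sigma_{4k}(G_1TG_1^\top)\le\sigma_{2k}(G_1EG_1^\top)$. By (A.6), the latter is at most $|\operatorname{tr}E|+C\sqrt k\,\tau$. This proves the first bound.

For the second bound we may assume $\tau>0$. Let $K$ be $T^2$ with its eigenvalues capped at $\tau^2/k$. Either the eigenvalues beyond the $k$th are unchanged, or the first $k$ are all capped. In both cases $t:=\operatorname{tr}K\ge\tau^2$. Hence $\|K\|\le t/k$ and $\|K\|_F\le t/\sqrt k$.

Apply (A.6) to $K$ and the first $j=\lceil c'k\rceil$ rows of $G_1$. For small $c'$ its right side is at most $jt/4$, so at least $j/2$ eigenvalues of the resulting Gram matrix are at least $t/2$. By interlacing and $K\preceq T^2$, the same holds for $G_1T^2G_1^\top$.

Given such a $G_1$, the variable $\|G_1TG_2^\top\|_F^2$ stochastically dominates $(\tau^2/2)\chi^2_{4kj}$. It is therefore at least $\tau^2kj$ with probability at least $1-e^{-kj/4}$. This proves (A.7). For small $c_0$, a union bound gives (A.7) for the whole list with probability at least $1-\alpha/2$.

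Now consider the candidate with $\rho\ge r$. Both $G_1TG_1^\top-(\operatorname{tr}T)I$ and $G_1TG_2^\top$ have mean squared Frobenius norm at most $Ck^2\|T\|_F^2$. By Markov's inequality, with probability at least $1-\alpha/2$, we have $\operatorname{noi}(W)\le C\|T\|_F$, and at least $4k$ eigenvalues of $G_1TG_1^\top$ lie within $C\sqrt k\|T\|_F\le|\operatorname{tr}T|/2$ of $\operatorname{tr}T$. This candidate then has $\operatorname{noi}/\operatorname{sig}\le C/\sqrt r$.

The selected pilot satisfies the same bound and has $\operatorname{sig}>0$. For it, (A.7) gives

$$\tau\le C(|\operatorname{tr}E|+\sqrt k\,\tau)/\sqrt r.$$

For large $C_0$, this implies $\|E\|_F\le\tau\le C|\operatorname{tr}E|/\sqrt r$. If $\operatorname{tr}E=0$, then $\tau=0$ and (A.7) forces $\operatorname{sig}=0$, a contradiction. ∎

*Proof of Theorem 2.* Here $r=r_{5np}(\mathcal F)/2\le q$. If $r\le C_*k$, apply Propositions A.2(a) and A.1.

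Otherwise, let $\Sigma'$ be the net point nearest to $\Sigma$. Then $\|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_F^2\le\kappa^2c^2/(nq)$. The divergence between a transformed batch and $5np$ independent $N(0,\Psi)$ rows is thus at most $Cc^2$. For a small mesh constant $c$, Pinsker's inequality bounds their total variation distance by $\eta/2$.

Each batch therefore contributes a candidate with $\rho\ge r$ with probability at least $\eta/2$, independently of the other batches. A constant number of batches raises this probability to $1-\alpha/4$. The logarithm of the list size is at most $Cp^2\log(npq)$, which is below $c_0k^2$ for large $C_1$.

Condition on the list. Apply Proposition A.3, then Proposition A.2(b) with $2k$ and a constant multiple of $r$, and then Proposition A.1. Each step uses fresh observations and is given error probability $\alpha/4$. The hypotheses hold for large $C_*$. The number of observations used is $O(n+k/p)$, and $nr=N/2$. ∎

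### A.4 Proof of Theorem 3

(a) By Theorem 1, it suffices to prove $r_k(\mathcal F)\le C\bar r_k$. We may assume $k<q$. Fix a member of $\mathcal F$, let $\Psi$ be a Haar conjugate of it, and let $W$ be any pilot computed from $k$ independent rows $Y$.

Let the columns of $V$ be an orthonormal basis for the orthogonal complement of the row space of $Y$, and put $\Phi=(V^\top\Psi^{-1}V)^{-1}$. By interlacing, the eigenvalues of $\Phi$ satisfy $\psi_{j+k}\le\varphi_j\le\psi_j$. Hence $\|\varphi\|_2^2\ge\sum_{j>k}\psi_j^2$ and $\sum_j\varphi_j\le\sqrt k\|\varphi\|_2+\sum_{j>k}\psi_j$, so

$$\sum_j\varphi_j\le\big(\sqrt k+\sqrt{R_k(\Psi)}\big)\|\varphi\|_2.\tag{A.8}$$

The posterior of $\Psi$ is invariant under orthogonal maps that fix the rows of $Y$. Given $Y$, $W$ and $\varphi$, the eigenvectors $o_j$ of $\Phi$ may thus be taken Haar distributed. Put $v_j=o_j^\top V^\top WVo_j$.

The vectors $\Psi^{-1/2}V\Phi^{1/2}o_j$ are orthonormal, and the corresponding diagonal entries of $T$ are $\varphi_jv_j$. Completing them to a basis with $k$ more vectors gives

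$$|\operatorname{tr}T|\le\sqrt k\|T\|_F+\sum_j\varphi_j|v_j|,\qquad\|T\|_F^2\ge\sum_j\varphi_j^2v_j^2.\tag{A.9}$$

Conditionally, the $v_j$ have a common law. Let $\mu$ be the conditional mean of $|v_j|$. If $\mu=0$, then $\rho\le k$. Otherwise write $v_1=g^\top V^\top WVg/\|g\|^2$ for a standard Gaussian vector $g$. The numerator has mean absolute value $(q-k)\mu$. By (F4) and Markov's inequality for $\|g\|^2$, there is an absolute $\epsilon>0$ with $P(|v_1|\le\epsilon\mu)\le0.001$.

Two further applications of Markov's inequality show that, with probability at least $0.997$,

$$\sum_j\varphi_j|v_j|\le1000\mu\sum_j\varphi_j,\qquad\sum_j\varphi_j^2\,1\{|v_j|>\epsilon\mu\}\ge\tfrac12\|\varphi\|_2^2.$$

On this event, (A.8) and (A.9) give $\rho(W,\Psi)\le C\{k+R_k(\Psi)\}$. Since $0.003<\eta$, no larger value is attainable in the Definition. Taking the infimum over $\mathcal F$ proves (a).

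(b) If $\bar r_k\le C_*k$, Proposition A.2(a) applies. Otherwise $R_k(\Psi)\ge\bar r_k/2\ge C_0k$ for every $\Psi\in\mathcal F$. Proposition A.2(b) then applies to $W=I$, with $T_0$ the spectral part of $\Psi$ for its $k$ largest eigenvalues. In both cases Proposition A.1 gives the bound. The pilot uses at most $20k/p=100n$ observations. ∎

### A.5 Proof of Proposition 1

Draw $v\sim N(0,I_q)$, and write $Y=Z+gv^\top$ with $Z$ and $g\in\mathbb R^D$ independent and standard Gaussian. Given $Y$, $g$ and $W$, the vector $v$ is Gaussian with covariance $I/(1+\|g\|^2)$. For nonzero $W\succeq0$, the conditional mean of $v^\top Wv$ is therefore at least $\operatorname{tr}W/(1+\|g\|^2)$.

By (F4) and Markov's inequality for $\|g\|^2$, we have $\operatorname{tr}W\le CD\,v^\top Wv$ with probability at least $0.998$. Moreover,

$$\operatorname{tr}T=\operatorname{tr}W+v^\top Wv,\qquad\|T\|_F^2=\|W\|_F^2+2\|Wv\|^2+(v^\top Wv)^2.$$

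Thus $\rho\le CD^2$ on that event. Some fixed $v$ attains at least the average probability. ∎
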